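# Pairwise Frank-Wolfe Algorithm on the Simplex: Convergence for Two Objectives and Jamming for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Tang proposed a decomposition-invariant pairwise Frank-Wolfe algorithm for multiobjective optimization. On the unit simplex with one objective it is the classical pairwise method, which converges linearly. We ask how many objectives this guarantee can tolerate, and show that the answer is two. For two strongly convex objectives, the algorithm with basic subproblem solutions converges linearly, with a complexity polynomial in the dimension. For three quadratics with Hessians arbitrarily close to the identity, it can converge from an open set of starting points to a point that is not weakly Pareto optimal. If the Hessians are exactly equal, linear convergence holds for any number of objectives.

**Keywords:** Multiobjective optimization, Frank-Wolfe method, Pairwise direction, Linear convergence rate, Jamming

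## 1. Introduction

Multiobjective problems over the unit simplex arise when a budget, a portfolio or a mixture is judged by several criteria. A problem over a polytope given by its vertices also takes this form once it is written in terms of the vertex weights.

Descent methods for such problems decrease all objectives at once, without fixing a scalarization. Examples are the steepest descent method [6] and the conditional gradient, or Frank-Wolfe, method [1]. The latter is sublinear in general. Faster rates are known under conditions on the feasible set or on the position of the limit [10], and for an away-step variant under an additional assumption [9].

For one objective, Lacoste-Julien and Jaggi [12] proved linear convergence of the pairwise Frank-Wolfe method. The difficulty is that a step may be cut short by the boundary and make almost no progress. They bound the number of consecutive *bad steps* of this kind by a factorial in the number of vertices. Later work removes or caps such steps by changing the algorithm [13, 16]. The decomposition-invariant version was introduced in [8] and developed in [2, 7, 17], where the guarantees for pure pairwise steps use special step sizes on special polytopes.

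Fan and Tang [5] extended the decomposition-invariant pairwise method to $m$ objectives and tested it on the simplex with $m=2,3$. They state that it converges linearly for strongly convex objectives. Their argument rests on the assertion that fewer than $n$ bad steps can occur in a row in dimension $n$ [5, Remark 4.1]. That assertion presumes that a tight constraint stays tight, but a pairwise step can release tight constraints.

On the simplex with $m=1$ this gap does not affect convergence, because the algorithm is then the method of [12]. The simplex therefore isolates a question about the multiobjective subproblem of [5]: *can adding objectives alone destroy convergence, and how many does it take?* We prove the following for line search, short steps and the adaptive step size of [5].

- **Two objectives converge.** If the subproblem solver returns a basic solution, then every $O(n^2)$ consecutive steps make the progress of one good step. For strongly convex objectives, accuracy $\epsilon$ is reached in $O(n^3(L/\mu)\log(1/\epsilon))$ iterations (Theorems 4.1 and 4.2).
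- **Three objectives can jam.** There are three strongly convex quadratics in seven variables for which every step is bad and the limit is not weakly Pareto optimal. Every subproblem has a unique solution, and the starting points form an open set (Theorem 5.1). This disproves Theorem 4.1 and Corollary 4.1 of [5].
- **Equal Hessians converge.** If the objectives differ by affine functions, the linear rate holds for every $m$. This covers the test problems of [5].

Jamming of feasible direction methods goes back to Wolfe [18]. It differs from the failure found in [4], where the Frank-Wolfe iterates do not converge but their values tend to the optimum. To our knowledge, a dependence of jamming on the number of objectives has not been observed before.

Sect. 2 fixes notation. Sect. 3 describes the algorithm and its subproblem. Sect. 4 proves the convergence results, Sect. 5 gives the counterexample, and Sect. 6 concludes.

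## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\Delta_n$ be the unit simplex in $\mathbb R^n$, with vertices $e_i$. The support of $x\in\Delta_n$ is $S(x)=\{i:x_i>0\}$. We consider

$$\min_{x\in\Delta_n}F(x)=(f_1(x),\dots,f_m(x))^\top,\tag{1}$$

where every $\nabla f_j$ is $L$-Lipschitz on $\Delta_n$. For weights $w\in\Delta_m$ put $g(x,w)=\sum_jw_j\nabla f_j(x)$.

A feasible point is *weakly Pareto optimal* if no feasible point is strictly better in every objective. It is *Pareto optimal* if no feasible point is at least as good in every objective and strictly better in one. We measure progress by the merit function of [15],

$$u(x)=\max_{y\in\Delta_n}\sigma(x,y),\qquad \sigma(x,y)=\min_{j\in[m]}[f_j(x)-f_j(y)].$$

It is continuous and nonnegative, and it vanishes exactly at the weakly Pareto optimal points. It bounds the error $\sigma(x,x^*)$ used in [5]. By definition,

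$$f_j(x')\le f_j(x)-\delta\ \text{ for all } j\quad\Longrightarrow\quad u(x')\le u(x)-\delta.\tag{2}$$

The next assumption is needed only for linear rates.

**Assumption 2.1.** There are a matrix $A$ and differentiable $\mu$-strongly convex functions $h_j$ such that $f_j(x)=h_j(Ax)$ for all $j\in[m]$.

As in [3], we use Hoffman's error bound [11]. It bounds the distance to the solution set of a consistent linear system by a multiple of the residual, with a constant depending only on the coefficient matrix. Hence there is $H>0$ such that for all $x,y\in\Delta_n$ some $y'\in\Delta_n$ satisfies

$$Ay'=Ay,\qquad \tfrac12\|y'-x\|_1\le H\|Ay-Ax\|.\tag{3}$$

For strongly convex objectives we can take $A=I$ and $H=\sqrt n/2$.

## 3. Algorithms

The classical subproblem [1] has the value
$$\theta^{FW}(x)=\min_{y\in\Delta_n}\max_j\langle\nabla f_j(x),y-x\rangle.$$
On the simplex, the pairwise subproblem of [5] is the linear program

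$$\theta^{PW}(x)=\min\{\tau:\ \langle\nabla f_j(x),p-q\rangle\le\tau\ \ (j\in[m]),\ \ p,q\in\Delta_n,\ \ S(q)\subseteq S(x)\}.\tag{4}$$

The face constraint is placed on the away point $q$, as in [5, Proposition 3.1]. We write $\gamma(x)=-\theta^{PW}(x)\ge0$.

An optimal pair $(p,q)$ is *basic* if $(p,q,\theta^{PW}(x))$ is a vertex of the feasible polyhedron of (4). A basic optimal pair always exists, and a unique optimal pair is basic. For $m=1$ this is the usual convention that the linear oracle returns vertices.

**Lemma 3.1.** Let $\gamma(x)>0$ and let $(p,q)$ be optimal in (4).

1. $\langle g(x,w),q-p\rangle\ge\gamma(x)$ for every $w\in\Delta_m$.
2. For some $w\in\Delta_m$, the vector $g(x,w)$ attains its minimum over $[n]$ at every index of $S(p)$, and its maximum over $S(x)$ at every index of $S(q)$. These two values differ by $\gamma(x)$. In particular, $S(p)\cap S(q)=\emptyset$.
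3. If $(p,q)$ is basic, then $|S(p)|+|S(q)|\le m+1$.

*Proof.* Averaging the constraints of (4) gives part 1. By the minimax theorem,

$$\gamma(x)=\min_{w\in\Delta_m}\Big[\max_{i\in S(x)}g_i(x,w)-\min_{i\in[n]}g_i(x,w)\Big].$$

For a minimizing $w$, the inequality of part 1 can hold only if $p$ and $q$ are supported as stated in part 2.

For part 3, the program has $N=n+|S(x)|$ nonnegative variables and one free variable. At a vertex, $N+1$ independent constraints are active. At most $m+2$ of them are not sign constraints, so at most $m+1$ of the nonnegative variables are positive. ∎

**Lemma 3.2.** For $x\in\Delta_n$ we have $|\theta^{FW}(x)|\le\gamma(x)$. If all $f_j$ are convex, then $u(x)\le|\theta^{FW}(x)|$. Under Assumption 2.1,

$$\gamma(x)^2\ge\nu\,u(x),\qquad \nu=2\mu/H^2.$$

*Proof.* Let $y\in\Delta_n$ with $y\ne x$, and put $t=\frac12\|y-x\|_1\le1$. The pair $p=(y-x)_+/t$, $q=(x-y)_+/t$ is feasible in (4), so

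$$-\max_j\langle\nabla f_j(x),y-x\rangle\le\tfrac12\|y-x\|_1\,\gamma(x).$$

This gives the first claim. For convex objectives the left side is at least $\sigma(x,y)$, which gives the second.

Under Assumption 2.1, apply the inequality to the point $y'$ from (3). With $R=\|Ay-Ax\|$, strong convexity gives

$$\sigma(x,y)=\sigma(x,y')\le HR\,\gamma(x)-\frac\mu2R^2\le\frac{H^2\gamma(x)^2}{2\mu}.\qquad∎$$

**Algorithm 1** (the method of [5] on the simplex). Choose $x^0\in\Delta_n$. For $k=0,1,\dots$:

1. Compute $\gamma_k=\gamma(x^k)$ and a basic optimal pair $(p^k,q^k)$ of (4). Stop if $\gamma_k=0$.
2. Put $d^k=p^k-q^k$ and $\lambda_{k,\max}=\min\{x_i^k/q_i^k:i\in S(q^k)\}$.
3. Choose $\lambda_k\in[0,\lambda_{k,\max}]$ and set $x^{k+1}=x^k+\lambda_kd^k$.

By Lemma 3.1, $\lambda_{k,\max}$ is the largest feasible step. If the algorithm stops, we continue the sequence as a constant. In [5] it is stopped as soon as $|\theta^{FW}(x^k)|$ falls below a tolerance.

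**Definition 3.1.** Let $M\ge2L$ and $\bar\lambda_k=\min\{\lambda_{k,\max},\gamma_k/M\}$. The step sizes are *$M$-admissible* if, for all $k$ and $j$,

$$\lambda_k\ge\bar\lambda_k,\qquad f_j(x^{k+1})\le f_j(x^k)-\tfrac12\bar\lambda_k\gamma_k.\tag{5}$$

Step $k$ is *bad* if $\lambda_{k,\max}<\gamma_k/M$, and *good* otherwise.

Write $S_k=S(x^k)$. We always have $S_{k+1}\subseteq S_k\cup S(p^k)$. A bad admissible step has $\lambda_k=\lambda_{k,\max}$, so it removes an index of $S(q^k)$ from the support.

**Proposition 3.1.** The following step sizes are $M$-admissible.

1. Line search, which minimizes $\max_j[f_j(x^k+\lambda d^k)-f_j(x^k)]$ over $[0,\lambda_{k,\max}]$, with $M=2L$.
2. The short step $\min\{\lambda_{k,\max},\gamma_k/(L\|d^k\|^2)\}$, with $M=2L$.
3. The adaptive step size of [5, Algorithm 2], which extends [14], with $M=2\max\{L_0,\rho L\}$. Here $L_0$ is the initial estimate and $\rho>1$ is the backtracking factor.

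*Proof.* Since $\|d^k\|^2\le2$, each function $\lambda\mapsto f_j(x^k+\lambda d^k)$ has derivative at most $-\gamma_k+2L\lambda$. It is therefore strictly decreasing on $[0,\bar\lambda_k]$ and drops by at least $\frac12\bar\lambda_k\gamma_k$ there. This proves part 1.

The other two rules return $\lambda_k=\min\{\lambda_{k,\max},\gamma_k/(\hat L_k\|d^k\|^2)\}$ for a number $\hat L_k$ such that

$$\max_j[f_j(x^{k+1})-f_j(x^k)]\le-\lambda_k\gamma_k+\tfrac12\hat L_k\lambda_k^2\|d^k\|^2\le-\tfrac12\lambda_k\gamma_k.$$

The short step has $\hat L_k=L$. The adaptive rule first lowers the previous estimate and then multiplies it by $\rho$ until the first inequality holds strictly. Any estimate above $L$ passes this test, so $\hat L_k\le\max\{L_0,\rho L\}$. In both cases $\lambda_k\ge\bar\lambda_k$. ∎

## 4. Convergence Analysis

In this section the step sizes are $M$-admissible. We first bound the number of consecutive bad steps whose total length is small. We then derive sublinear and linear rates.

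### 4.1. Asymptotic Convergence

Put $g^k(w)=g(x^k,w)$, and let $w^k$ be the weights given by Lemma 3.1(2) at iteration $k$. For a finite block $I$ of consecutive steps define

$$\gamma_I=\min_{k\in I}\gamma_k,\qquad\delta_I=2L\sum_{k\in I}\lambda_k.$$

**Lemma 4.1.** For all $k,l\in I$ and $w\in\Delta_m$,

$$\langle g^k(w),q^l-p^l\rangle\ge\gamma_l-\delta_I.\tag{6}$$

*Proof.* We have $\|x^k-x^l\|\le\sqrt2\sum_{t\in I}\lambda_t$ and $\|q^l-p^l\|\le\sqrt2$. So replacing $g^k(w)$ by $g^l(w)$ changes the left side by at most $\delta_I$. Now apply Lemma 3.1(1). ∎

For $m=2$, Lemma 3.1(3) shows that at least one of $p^k$ and $q^k$ is a vertex. This property separates two objectives from three.

**Lemma 4.2.** Let $m=2$. If all steps of $I$ are bad and $\delta_I<\gamma_I$, then $|I|\le n^2/4+n$.

*Proof.* By (6),

$$\langle g^k(w^k),q^l-p^l\rangle>0\qquad\text{for all }k,l\in I.\tag{7}$$

Call step $l$ *splitting* if $q^l$ is a vertex, and *merging* otherwise. In a merging step, $p^l$ is a vertex. For each $l\in I$ fix an index $i_l\in S(q^l)$ that is removed at step $l$.

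*Claim 1. If step $l$ is splitting, then $i_l\ne i_k$ for every other $k\in I$.*

Here $q^l=e_{i_l}$. Suppose $i_l\in S(p^k)$ for some $k\in I$. Then $g^k(w^k)$ is smallest at $i_l$, so $\langle g^k(w^k),q^l-p^l\rangle\le0$. This contradicts (7). Hence $i_l$ never enters the support during $I$, and it can be removed only once.

*Claim 2. If $k<l$ are in $I$ and all steps strictly between them are merging, then $i_k\ne i_l$.*

Put $g=g^k(w^k)$ and $G=g_{i_k}$. We show by induction that, for $t=k+1,\dots,l$,

$$i_k\notin S_t\qquad\text{and}\qquad g_i\le G\ \text{ for all }i\in S_t.$$

For $t=k+1$ this follows from the choice of $i_k$ and Lemma 3.1(2). Suppose it holds for some $t<l$, and write $p^t=e_a$. By (7), $g_a<\langle g,q^t\rangle\le G$. In particular $a\ne i_k$. Since $S_{t+1}\subseteq S_t\cup\{a\}$, the statement holds for $t+1$. Finally $i_l\in S_l$, so $i_l\ne i_k$.

Suppose there are $r$ splitting steps. By Claim 1 they use $r$ distinct indices, none of which is used by a merging step. The merging steps form at most $r+1$ uninterrupted runs. By Claim 2 each run has at most $n-r$ steps. Thus

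$$|I|\le r+(r+1)(n-r)=n+r(n-r)\le n+n^2/4.\qquad∎$$

For larger $m$, a different argument applies when the entries of $p^k$ and $q^k$ cannot become small.

**Lemma 4.3.** Suppose that $f_j-f_1$ is affine for every $j$.

1. There is $\eta\in(0,1]$ such that, at every $x\in\Delta_n$, all positive entries of a basic optimal pair are at least $\eta$.
2. If all steps of $I$ are bad and $\delta_I<\eta\gamma_I/4$, then $|I|<n^{m+1}$.

*Proof.* Write $\nabla f_j=\nabla f_1+c_j$ with constant vectors $c_j$. The invertible linear substitution $\tau'=\tau-\langle\nabla f_1(x),p-q\rangle$ turns the first $m$ constraints of (4) into $\langle c_j,p-q\rangle\le\tau'$. The resulting polyhedron depends on $x$ only through $S(x)$. So only finitely many basic pairs occur, which proves part 1.

For part 2, we first show that

$$\{k,\dots,k+n-1\}\subseteq I\quad\Longrightarrow\quad\gamma_l\le(1-\eta/4)\gamma_k\ \text{ for some }k<l<k+n.\tag{8}$$

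Suppose this fails. Put $a_i=g_i^k(w^k)-\min_{i'}g^k_{i'}(w^k)$. Then $a\ge0$, and $a_i\le\gamma_k$ on $S_k$. By (6),

$$\langle a,q^l-p^l\rangle>(1-\eta/2)\gamma_k\qquad(k\le l<k+n).$$

Equivalently,

$$\sum_iq_i^l(\gamma_k-a_i)+\sum_ip_i^la_i<\eta\gamma_k/2.$$

If $a_i\le\gamma_k$ on $S_l$, all terms on the left are nonnegative. Part 1 then gives $a_i>\gamma_k/2$ on $S(q^l)$ and $a_i<\gamma_k/2$ on $S(p^l)$. In particular $a_i\le\gamma_k$ on $S_{l+1}$, so by induction these conclusions hold for all $n$ steps.

Each of these steps removes an index with $a_i>\gamma_k/2$, and no such index enters. But there are at most $n-1$ such indices, because $\min_ia_i=0$. This contradiction proves (8).

Now suppose $|I|\ge n^{m+1}$. Applying (8) repeatedly gives $n^m+1$ iterations in $I$, along which $\gamma$ is multiplied each time by at most $1-\eta/4$. By Lemma 3.1(3), each set $S(q^k)$ has between $1$ and $m$ elements, and there are at most $n^m$ such sets. Hence two of the chosen iterations $k<l$ have $S(q^k)=S(q^l)$. The pair $(p^k,q^k)$ is then feasible in (4) at $x^l$, and (6) gives

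$$\gamma_l\ge\min_{w\in\Delta_m}\langle g^l(w),q^k-p^k\rangle\ge\gamma_k-\delta_I>(1-\eta/4)\gamma_k.$$

This is a contradiction. ∎

**Theorem 4.1.** Consider either of the following cases.

- (a) $m=2$. Put $T=\lfloor n^2/4\rfloor+n+1$ and $c=1/(2M)$.
- (b) Every $f_j-f_1$ is affine. Put $T=n^{m+1}$ and $c=\eta/(8M)$.

Then, for all $k\ge0$ and $j\in[m]$,

$$f_j(x^{k+T})\le f_j(x^k)-c\min_{k\le l<k+T}\gamma_l^2.\tag{9}$$

*Proof.* Let $I=\{k,\dots,k+T-1\}$. No step increases any objective, so we may assume $\gamma_I>0$. If $I$ contains a good step, then by (5) that step decreases every objective by at least $\gamma_I^2/(2M)\ge c\gamma_I^2$.

Otherwise all steps of $I$ are bad, and the total decrease of each objective is at least

$$\frac{\gamma_I}{2}\sum_{l\in I}\lambda_l=\frac{\gamma_I\delta_I}{4L}\ge\frac{\gamma_I\delta_I}{2M}.$$

Lemma 4.2 gives $\delta_I\ge\gamma_I$ in case (a), and Lemma 4.3 gives $\delta_I\ge\eta\gamma_I/4$ in case (b). ∎

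**Corollary 4.1.** In either case of Theorem 4.1, for every integer $t\ge1$,

$$\min_{l<tT}|\theta^{FW}(x^l)|\le\sqrt{\frac{u(x^0)}{ct}}.$$

If all $f_j$ are convex, then $u(x^{tT})\le\max\{2/c,u(x^0)\}/t$, and every limit point of $\{x^k\}$ is weakly Pareto optimal.

*Proof.* The first bound follows by summing (9) and using (2), $u\ge0$ and Lemma 3.2.

In the convex case put $u_t=u(x^{tT})$. The sequence $u(x^k)$ is nonincreasing and $\gamma_l\ge u(x^l)$, so $u_{t+1}\le u_t-cu_{t+1}^2$. Assume $u_{t+1}>0$. If $u_{t+1}\ge u_t/2$, then $1/u_{t+1}-1/u_t\ge c/2$. Otherwise $1/u_{t+1}-1/u_t\ge1/u_t\ge1/u_0$. Summing gives the rate, and continuity of $u$ gives the last claim. ∎

### 4.2. Linear Convergence

**Theorem 4.2.** Let Assumption 2.1 hold. In either case of Theorem 4.1, every limit point $x^*$ of $\{x^k\}$ is Pareto optimal, and

$$\frac\mu8\|Ax^k-Ax^*\|^2\le u(x^k)\le(1+c\nu)^{-\lfloor k/T\rfloor}u(x^0).\tag{10}$$

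In particular, for two $\mu$-strongly convex objectives with line search or short steps, the whole sequence converges linearly to a Pareto optimal point, and

$$u(x^k)\le\Big(1+\frac{2\mu}{nL}\Big)^{-\lfloor k/T\rfloor}u(x^0),\qquad T=\lfloor n^2/4\rfloor+n+1.$$

*Proof.* For $l<k+T$, Lemma 3.2 gives $\gamma_l^2\ge\nu u(x^l)\ge\nu u(x^{k+T})$. By (9) and (2), $(1+c\nu)u(x^{k+T})\le u(x^k)$. This proves the second inequality of (10).

Next let $x,y\in\Delta_n$ satisfy $f_j(y)\le f_j(x)$ for all $j$. Strong convexity of $h_j$ gives

$$u(x)\ge\sigma\Big(x,\frac{x+y}2\Big)\ge\frac\mu8\|Ax-Ay\|^2.$$

Taking $x=x^k$ and $y=x^*$ proves the first inequality of (10). Now take $x=x^*$, where $u(x^*)=0$. Every such $y$ then has $Ay=Ax^*$, and hence $F(y)=F(x^*)$. So $x^*$ is Pareto optimal.

For the last statement take $A=I$, $\nu=8\mu/n$ and $c=1/(4L)$. ∎

**Remark 4.1.** If the columns of $A$ are the vertices of a polytope, Algorithm 1 is the pairwise method that maintains vertex weights. Case (a) shows that this method converges linearly for two strongly convex objectives on every polytope. The test problems of [5] have $f_j(x)=\frac12\|Ax-b_j\|^2$, so they belong to case (b) for every $m$ and every $A$.

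## 5. Counterexample

In this section $m=3$, and the objectives are numbered $0,1,2$. Indices of objectives and of vectors in $\mathbb R^3$ are taken modulo $3$. Write points of $\mathbb R^7$ as $x=(v,z,b)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$.

Fix $\bar x=(\bar v,0,\bar b)\in\Delta_7$ with all $\bar v_i>0$ and $\bar b\ge1/2$, for example $\bar v=(\frac16,\frac16,\frac16)$. Put

$$y=\bar v-v,\qquad y^{(j)}=(y_j,y_{j+1},y_{j+2})^\top,\qquad Q=\begin{pmatrix}-57&0&40\\0&0&-10\\40&-10&-12\end{pmatrix}.$$

For $0<\varepsilon\le10^{-4}$ define

$$f_j(x)=\frac12\|x-\bar x\|^2+\sum_iy_i+3z_j-\frac32\sum_iz_i+\frac{3\varepsilon}2\,(y^{(j)})^\top Qy^{(j)}.\tag{11}$$

The absolute row sums of $Q$ are at most $97$. Hence $\|\nabla^2f_j-I\|\le291\varepsilon<0.03$, and each $f_j$ is strongly convex.

The point $\bar x$ is not weakly Pareto optimal. Indeed $f_j(\bar x)=0$, while the feasible point $x^\circ=\bar x+(\frac16,\frac16,\frac16,0,0,0,-\frac12)$ has $f_j(x^\circ)=-\frac13-\frac38\varepsilon$ for every $j$. Thus

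$$u(\bar x)>1/3.\tag{12}$$

Near $\bar x$, the algorithm mainly moves mass from $b$ to one coordinate $v_a$. To equalize the three directional derivatives, it also takes a little mass from $z_a$ and adds a little to $z_{a+1}$. The step ends when $z_a$ is exhausted, and the mass just placed on $z_{a+1}$ blocks the next step in the same way.

To make this precise, define the linear forms

$$\varphi(t_0,t_1,t_2)=57t_0-10t_1-40t_2,\qquad\psi(t_0,t_1,t_2)=-12t_0+50t_1-10t_2.$$

At $(1,\frac12,\frac14)$ their values are $42$ and $21/2$.

**Lemma 5.1.** There is $\delta\in(0,0.1)$, depending only on $\varepsilon$ and $M$, with the following property. Let $x\in\Delta_7$ and $a\in\{0,1,2\}$, and put $\alpha=\varepsilon\varphi(y^{(a)})$ and $\beta=\varepsilon\psi(y^{(a)})$. Suppose

$$\|x-\bar x\|<\delta,\quad y_a>0,\quad\Big|\frac{y_{a+1}}{y_a}-\frac12\Big|<\delta,\quad\Big|\frac{y_{a+2}}{y_{a+1}}-\frac12\Big|<\delta,\quad0<z_a<\delta\alpha.\tag{13}$$

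Then (4) has the unique optimal pair

$$p=\frac{e_{v_a}+\beta e_{z_{a+1}}}{1+\beta},\qquad q=\frac{\alpha e_{z_a}+(1+\beta-\alpha)e_b}{1+\beta}.\tag{14}$$

Every $M$-admissible step from $x$ is bad. With $s=z_a/\alpha$, it makes the changes

$$y_a\mapsto y_a-s,\qquad z_a\mapsto0,\qquad z_{a+1}\mapsto z_{a+1}+s\beta,\tag{15}$$

and leaves the other entries of $y$ and $z$ unchanged.

*Proof.* As functions of $x-\bar x$, the objectives are cyclic shifts of each other, so we take $a=0$. For small $\delta$ we have $0<\alpha,\beta<1$.

Let $D_{ij}$ be the derivative of $\frac12(y^{(j)})^\top Qy^{(j)}$ with respect to $y_i$. Then $|D_{ij}|\le97y_0$, and

$$D_{00}=-57y_0+40y_2,\qquad D_{01}=-12y_0+40y_1-10y_2,\qquad D_{02}=-10y_1.$$

Therefore $\alpha=\varepsilon(D_{02}-D_{00})$ and $\beta=\varepsilon(D_{01}-D_{02})$. When $\sum_jw_j=1$, the entries of $g=\sum_jw_j\nabla f_j(x)$ are

$$g_{v_i}=-1-y_i-3\varepsilon\sum_jw_jD_{ij},\qquad g_{z_i}=z_i+3w_i-\frac32,\qquad g_b=b-\bar b.$$

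Determine $w$ by the linear system

$$g_{z_0}=g_b,\qquad g_{z_1}=g_{v_0},\qquad w_0+w_1+w_2=1.$$

At $x=\bar x$ this system is nonsingular. Its solution is $w=(\frac12,\frac16,\frac13)$, which gives

$$g=(-1,-1,-1;\ 0,-1,-\tfrac12;\ 0).$$

So for small $\delta$ the solution $w$ is positive and $g$ is close to this vector. Moreover, for $i=1,2$,

$$g_{v_i}-g_{v_0}\ge y_0-y_i-582\varepsilon y_0>0,$$

because $y_i\le0.6y_0$. Thus $g$ is smallest exactly at $v_0$ and $z_1$. It is largest exactly at $z_0$ and $b$, both of which lie in $S(x)$. The difference $\Gamma=g_b-g_{v_0}$ is close to $1$.

Every feasible pair of (4) satisfies

$$\max_j\langle\nabla f_j(x),p-q\rangle\ge\langle g,p-q\rangle\ge-\Gamma.$$

Since $w$ is positive, both inequalities are equalities if and only if $S(p)\subseteq\{v_0,z_1\}$, $S(q)\subseteq\{z_0,b\}$, and the three directional derivatives coincide. For pairs with these supports, the parts of the derivatives that depend on $j$ are, for $j=0,1,2$,

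$$-3\varepsilon D_{00}p_{v_0}-3q_{z_0},\qquad-3\varepsilon D_{01}p_{v_0}+3p_{z_1},\qquad-3\varepsilon D_{02}p_{v_0}.$$

They coincide if and only if $q_{z_0}=\alpha p_{v_0}$ and $p_{z_1}=\beta p_{v_0}$. The only such pair is (14), and it is feasible. Hence it is the unique optimal pair, and $\gamma(x)=\Gamma$.

Finally, $z_0/q_{z_0}=(1+\beta)s<2\delta$, while $b/q_b\ge b>\frac12-\delta$. For small $\delta$ this gives $\lambda_{\max}=(1+\beta)s<\Gamma/M$. So the step is bad and has length $(1+\beta)s$, which gives (15). ∎

Suppose now that also $z_{a+1}=z_{a+2}=0$. We describe the point by its scale $y_a$ and the ratios

$$r=(r_0,r_1,r_2)=\Big(\frac{y_{a+1}}{y_a},\ \frac{y_{a+2}}{y_{a+1}},\ \frac{y_a-s}{y_{a+2}}\Big).$$

Let $r^*=(\frac12,\frac12,\frac12)$.

**Lemma 5.2.** For $r$ near $r^*$, the ratios of the next iterate, taken with index $a+1$, are $\Phi(r)$, where $\Phi$ is a smooth map independent of $a$ and $y_a$. We have $\Phi(r^*)=r^*$, and $r^*$ has arbitrarily small open neighborhoods $\mathcal R$ with $\Phi(\mathcal R)\subseteq\mathcal R$.

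*Proof.* We have $y^{(a)}=y_a(1,r_0,r_0r_1)$ and $s=y_a(1-r_0r_1r_2)$. After the update (15), the vector $y^{(a+1)}$ equals $y_ar_0(1,r_1,r_1r_2)$, and $z_{a+1}=s\beta$. So the new ratios have the form $(r_1,r_2,r_3)$, and the new values of $s$ and $\alpha$ are

$$s'=y_ar_0(1-r_1r_2r_3),\qquad\alpha'=\varepsilon y_ar_0\,\varphi(1,r_1,r_1r_2).$$

The identity $s'\alpha'=s\beta$ becomes

$$r_0^2(1-r_1r_2r_3)(57-10r_1-40r_1r_2)=(1-r_0r_1r_2)(-12+50r_0-10r_0r_1).\tag{16}$$

Near $r^*$ this determines $r_3$ as a smooth function of $r$. When all $r_i=\frac12$, both sides equal $147/16$. Hence $\Phi(r^*)=r^*$.

Put $r_i=\frac12(1+\xi_i)$ and take the logarithmic differential of (16) at $\xi=0$:

$$2\xi_0-\frac{\xi_1+\xi_2+\xi_3}7-\frac{15\xi_1+10\xi_2}{42}=-\frac{\xi_0+\xi_1+\xi_2}7+\frac{45\xi_0-5\xi_1}{21}.$$

This simplifies to $6\xi_3+10\xi_2+5\xi_1=0$. The Jacobian of $\Phi$ at $r^*$ therefore has the eigenvalues $0$ and $(-5\pm\mathrm i\sqrt5)/6$. Its spectral radius is $\sqrt{5/6}<1$.

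Choose a norm on $\mathbb R^3$ in which this Jacobian has operator norm less than $1$. Every sufficiently small open ball about $r^*$ in that norm is mapped into itself. ∎

**Theorem 5.1.** Let the objectives be given by (11), with $0<\varepsilon\le10^{-4}$, and let $M\ge2L$. There is a nonempty relatively open set $U\subset\Delta_7$ such that, for every $x^0\in U$ and all $M$-admissible step sizes:

1. every subproblem of Algorithm 1 has a unique solution, and every step is bad;
2. $x^k$ converges to $\bar x$, which is not weakly Pareto optimal;
3. $|\theta^{FW}(x^k)|\ge u(x^k)>1/3$ for all $k$.

*Proof.* Take $\delta$ from Lemma 5.1 and $\mathcal R\subset(\frac12-\delta,\frac12+\delta)^3$ from Lemma 5.2. For $t_0>0$ define

$$V_a=\{x\in\Delta_7:\ z_{a+1}=z_{a+2}=0,\ \ 0<y_a<t_0,\ \ r\in\mathcal R\}.$$

This set is relatively open in the face $z_{a+1}=z_{a+2}=0$. On $V_a$ we have $0<s<y_a$, $z_a=s\alpha$ and $\|x-\bar x\|=O(y_a)$. So (13) holds on $V_a$ when $t_0$ is small enough, depending only on $\varepsilon$ and $M$.

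By Lemmas 5.1 and 5.2, a step maps $V_a$ into $V_{a+1}$ and multiplies the scale by $r_0<0.6$. Hence parts 1 and 2 hold for every starting point in one of the sets $V_a$.

For small $t>0$, the set $V_0$ contains the point $x(t)\in\Delta_7$ with

$$y=t(4,2,1),\qquad z=(588\varepsilon t^2,0,0).\tag{17}$$

Indeed, there $\alpha=168\varepsilon t$, $s=7t/2$ and $r=r^*$.

It remains to pass from a face to an open subset of $\Delta_7$. The conditions (13) are strict and the update (15) is continuous. So for all $x^0$ in a small relative neighborhood $U$ of $x(t)$, the first two steps are given by (15), with $a=0$ and $a=1$. After these steps $z_0=z_1=0$. The iterate $x^2$ is close to the second iterate from $x(t)$, which lies in $V_2$. After shrinking $U$ we therefore have $x^2\in V_2$. This proves parts 1 and 2 on $U$.

Finally, $u(x^k)$ decreases to $u(\bar x)$. Part 3 follows from (12) and Lemma 3.2. ∎

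By part 3, the stopping test of [5] is never met for a tolerance of at most $1/3$. Repeating an objective gives the same failure for every $m\ge3$. It also occurs with the customary start at a vertex.

**Corollary 5.1.** There is a constant $L$ such that, for every $M\ge2L$, there are three strongly convex quadratics on $\Delta_8$ with $L$-Lipschitz gradients and the following property. Started at a suitable vertex with any $M$-admissible step sizes, Algorithm 1 has unique subproblem solutions and converges to a point that is not weakly Pareto optimal.

*Proof.* Fix $\varepsilon=10^{-4}$. For a number $t\in(0,1/14]$ chosen below, take $\bar v=t(4,2,1)$ and $\bar b=1-7t$. The point (17) is then $x(t)=\zeta e_{z_0}+(1-\zeta)e_b$, where $\zeta=588\varepsilon t^2$.

Let $G_0\in\mathbb R^7$ have the entries $1-\zeta$ and $-\zeta$ at $z_0$ and $b$. Let $G_1=G_2$ have the opposite entries there. Set all other entries of these vectors to $1$. For $p\in\Delta_7$,

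$$\max_j\langle G_j,p\rangle=|(1-\zeta)p_{z_0}-\zeta p_b|+(1-p_{z_0}-p_b).$$

This is nonnegative and vanishes only at $p=x(t)$.

Add an eighth coordinate $\omega$ and define

$$\tilde f_j(x,\omega)=f_j(x)+\omega\langle G_j-\nabla f_j(0),x\rangle+\tfrac12C\omega^2+K\omega.$$

The vectors $G_j-\nabla f_j(0)$ are bounded independently of $t$. So a large absolute constant $C$ makes each $\tilde f_j$ strongly convex, with a gradient Lipschitz constant $L$ independent of $t$ and $K$.

Given $M\ge2L$, choose $t<t_0/4$. This is possible because $t_0$ does not depend on $\bar x$. Choose $K>M$ so large that, throughout $\Delta_8$, the $\omega$-entry of each gradient exceeds all its other entries. Then an optimal $p$ never has mass on $\omega$.

At the vertex $(x,\omega)=(0,1)$ we have $\nabla\tilde f_j=(G_j,C+K)$. The unique optimal pair is therefore $p=(x(t),0)$, $q=e_\omega$, and $\gamma=C+K>M$. The first step has length $1$ and ends at $(x(t),0)$. From then on the iterates are those of the proof of Theorem 5.1, and they converge to $(\bar x,0)$. The point $(x^\circ,0)$ is strictly better in every objective. ∎

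**Remark 5.1.** The example escapes both arguments of Sect. 4. In (14), $p$ and $q$ each have two positive entries, which Lemma 3.1(3) first permits at $m=3$. The entries $p_{z_{a+1}}$ and $q_{z_a}$ tend to zero, which Lemma 4.3 excludes when the Hessians are equal. At $\varepsilon=0$ the family (11) belongs to case (b), so the algorithm converges linearly from every starting point. For every small $\varepsilon>0$ it jams on an open set.

## 6. Conclusion

On the simplex, the pairwise Frank-Wolfe algorithm of [5] with basic subproblem solutions converges for all smooth strongly convex problems, in all dimensions, exactly when there are at most two objectives. With three objectives it can jam on almost perfectly conditioned quadratics. Objectives that differ by affine functions are safe in any number, so the experiments of [5] could not have revealed the failure.

Three questions remain open. We do not know whether the order $n^2$ in Lemma 4.2 is optimal, or whether the result for two objectives extends to nonbasic solutions of degenerate subproblems. We also do not know whether there is a jamming example that is stable under perturbations of the objectives as well as of the starting point.
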